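# Identifiability of Temporal Causal Representations from a Single Noisy Sensor

Claude

*Autonomous unpublished manuscript*

## Abstract

The upper layers of a hierarchical latent process reach the data only through other latent variables. Existing identifiability theorems do not cover this situation, because they need the observations to separate all latent states. We solve the problem for state-space models with ReLU-type network mechanisms and additive Gaussian noise. Consider any causal graph in which each variable depends on its own past, and give each variable a residual network of capped ReLU units, of any depth. For almost all stable weights, **one stationary trajectory of one noisy scalar sensor identifies the model if and only if every variable has a directed path to the sensor**. The trajectory determines the latent dimension, the individual variables, the mechanisms and the graph. For a hierarchy it also determines the layers. The competing model may use bounded networks of any size, and it need not be generic, sparse or injective. The latent noises may be correlated. When trajectories start from a Gaussian mixture, $20d$ observations identify a $d$-dimensional process.

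## 1 Introduction

Many time series are driven by variables that no instrument measures. A slow regime drives a faster process, and only the faster process is recorded. Li et al. [1] ask when such hierarchical latent dynamics can be recovered. Their question is a case of a more general one: which hidden variables of a stochastic causal process are determined by passive, partial and noisy observation?

Most results in temporal causal representation learning assume an invertible mixing function [2, 3, 4], or a state that can be computed from a window of observations [5]. Results for piecewise affine decoders and Gaussian state-space models assume some form of injective emission [6, 7, 8]. Noisy mixing has been treated with the spectral method of Hu and Schennach [9], which needs injective integral operators and a different emission law for each state [1, 10].

These assumptions fail for a variable that the sensor does not read and that receives fresh noise at every step. The classical alternatives fail too. Takens' theorem [12] reconstructs a state from one scalar signal, but only for deterministic dynamics. Linear Gaussian systems have many inequivalent minimal realizations [13].

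We show that the kinks of a neural network remove the ambiguity. The law of the observations separates into one part for each sequence of linear regions. The boundaries between regions then determine both the noise and the time at which each hidden variable acts. Stationary data need one more idea, because they depend on an infinite past. Reweighting the data toward a long, large excursion erases that past in the true and the estimated model simultaneously.

This leads to three results. Under explicit nondegeneracy conditions on the true model alone, the state is identifiable up to an affine map from a finite window (Theorem 1) and from the stationary law (Theorem 2). The conditions hold for almost all weights whenever every variable reaches the sensor, and identifiability is impossible otherwise (Theorem 3). The individual variables, the graph and the hierarchy follow (Corollary 1).

## 2 Preliminaries

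### 2.1 Data Generation Process

A **model** has latent state $z_t\in\mathbb R^d$ and observation $x_t\in\mathbb R^m$, with

$$z_{t+1}=f(z_t)+\epsilon_{t+1},\qquad x_t=g(z_t)+\eta_t. \tag{1}$$

The noises $\epsilon_t\sim N(0,\Sigma)$ and $\eta_t\sim N(0,R)$ are independent of one another and of $z_0$, with $\Sigma\succ0$ and $R\succeq0$. The maps $f,g$ are continuous and piecewise affine with finitely many pieces. Equivalently, they are ReLU networks [16]. Any $m\ge1$ is allowed. The estimated model, or **learner**, is written with hats.

We call a model **stable** if

$$f(z)=Az+f^\flat(z),\qquad g(z)=Bz+g^\flat(z),$$

where $f^\flat,g^\flat$ are bounded and $A$ has spectral radius below one. This places no restriction on $f,g$ over any given bounded set. A stable model has a positive continuous transition density and a geometric drift, so it is geometrically ergodic [17, Chapters 15 and 17]. One infinite trajectory, from any initial law, therefore determines its stationary observation law almost surely.

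**Definition 1 (Identifiability).** Two models are *affinely equivalent* if $\hat d=d$ and there is an invertible affine map $h$, with linear part $H$, such that

$$h\circ\hat f=f\circ h,\qquad \hat g=g\circ h,\qquad H\hat\Sigma H^\top=\Sigma,\qquad \hat R=R.$$

A stable model is *identifiable* if it is affinely equivalent to every stable model of dimension $\hat d\le d$ with the same stationary observation law.

Equivalent stable models give $(h(\hat z_t),\hat x_t)_t$ and $(z_t,x_t)_t$ the same stationary law. Some bound on $\hat d$ is needed, since unobserved coordinates can always be appended.

**The true model.** Each variable $i$ has a parent set $\mathrm{Pa}(i)$ that contains $i$. Feedback cycles are allowed. The sensor reads a nonempty set $S$ of variables. Each of $f_1,\dots,f_d,g$ is a separate network, with inputs $\mathrm{Pa}(i)$ or $S$, of the form

$$\text{(affine function of the inputs)}+\sum_k a_ku_k,\qquad u_k=\sigma\Big(w_k^\top z+b_k+\sum_{j<k}v_{kj}u_j\Big). \tag{2}$$

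The activation $\sigma$ is the ReLU $\max(u,0)$ or the capped ReLU $\min(\max(u,0),1)$. An architecture specifies the number of units in each network and which $v_{kj}$ are fixed at zero. All other weights are free. Each $f_i$ has at least one unit, while $g$ may have none. With capped units, the model is stable whenever its skip matrix $A$ has spectral radius below one.

**Hierarchies.** With additive Gaussian noise, the process of [1] is

$$z^l_t=f^l(z^l_{t-1},z^{l+1}_t)+\epsilon^l_t,\qquad x_t=g(z^1_t)+\eta_t,$$

where the noises of different layers are independent and the top layer has no second argument. The shifted variables $y^l_t=z^l_{t+l-1}$ satisfy $y^l_{t+1}=f^l(y^l_t,y^{l+1}_t)+\epsilon^l_{t+l}$. A hierarchy is thus a special case of (1).

### 2.2 Why do earlier results not reach the hidden layers?

Theorem 1 of [1] assumes that distinct states $z_t$ have distinct emission laws $p(x_t\mid z_t)$. In a hierarchy this law depends only on $z^1_t$, so the assumption cannot hold with two or more layers.

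The difficulty is real even for linear systems. Let $f(z)=Az$ and $g(z)=Bz$ be stable and observable, with $m<d$. Choose a small symmetric $\Delta\ne0$ with $B\Delta=0$. Replacing $\Sigma$ by $\Sigma+\Delta-A\Delta A^\top$ gives an inequivalent model with the same stationary observation law. Any positive result must therefore use the nonlinearity.

## 3 Identifiability of Hidden Causal Variables

We first identify the whole state from a finite window. We then pass to stationary data, and finally to the individual variables.

### 3.1 Identifiability from a Finite Window

A **pattern** $s$ records which affine piece of $\sigma$ each unit uses. We keep the patterns whose **cell** $C_s\subset\mathbb R^d$ has positive volume. On $C_s$ the maps $f,g$ equal affine maps $f^s,g^s$, with linear parts $A_s,B_s$. Unit $k$ has an affine pre-activation $\lambda^s_k$ there. Each cell is a convex polyhedron, and its **walls** are the hyperplanes spanned by its facets.

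For a word $p=(p_1,\dots,p_N)$ of patterns, put

$$f^p=f^{p_N}\circ\dots\circ f^{p_1},\qquad Y^p=\big(g^{p_1},\ g^{p_2}\circ f^{p_1},\ \dots,\ g^{p_N}\circ f^{p_{N-1}}\circ\dots\circ f^{p_1}\big).$$

For a sequence $(s_r)$ and $r\ge t$, put $\Phi_{r,t}=A_{s_{r-1}}\cdots A_{s_t}$ and $\Phi_{t,r}=\Phi_{r,t}^{-1}$. Given a reference time $t$, define for all $r$

$$O_r=B_{s_r}\Phi_{r,t},\qquad W_t=0,\qquad W_r-W_{r-1}=\Phi_{t,r}\Sigma\Phi_{t,r}^\top .$$

The matrix $W_r$ is definite for $r\neq t$. Throughout, $n=2d$.

**Definition 2 (Regular Model).** The true model is *regular* if the following hold for all patterns and all sequences of patterns.

- **(R1) Nondegenerate pieces.** Each $A_s$ is invertible and each $\lambda_k^s$ is nonconstant. A pattern $s$ is determined by $|\det A_s|$, $B_s$ and the walls of $C_s$.
- **(R2) Minimality.** If $O_r(a+W_rb)=0$ for $t\le r<t+n$, then $a=b=0$.
- **(R3) Decodability.** If $p,p'$ have length $n$ and $Y^p,Y^{p'}$ have the same image, then $p_1=p'_1$.
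- **(R4) No midpoints.** If $p,p',p''$ have length $2n$ and $f^{p'}\circ(f^p)^{-1}\circ f^{p''}=f^p$, then $f^{p'}=f^p$.
- **(R5) Simple walls.** Let $\theta$ be a breakpoint of $\sigma$ bounding the piece $s_k$. If $s'\ne s$ and $(f^s,g^s)=(f^{s'},g^{s'})$ on $\{\lambda^s_k=\theta\}$, then $s'$ is obtained from $s$ by moving unit $k$ across $\theta$.
- **(R6) Anchoring.** There is a basis $\nu_1,\dots,\nu_d$ of normals to walls with the following property. For each $i$ and $0<|r-t|<n$, at least one of $B_{s_r},\nu_1^\top,\dots,\nu_{i-1}^\top$ does not annihilate $\Phi_{r,t}W_r\nu_i$.

A law is **polyhedral Gaussian** if it is a finite mixture of affine images of Gaussians conditioned on polyhedra. This class contains point masses and Gaussian mixtures, and it is preserved by a step of (1).

**Theorem 1 (Identifiability from $20d$ Observations).** *Let the true model be regular, and let the learner be any model with $\hat d\le d$. Let $z_0$ and $\hat z_0$ have arbitrary polyhedral Gaussian laws. If the laws of $(x_1,\dots,x_{20d})$ agree, then the models are affinely equivalent.*

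**Intuition and Proof Sketch.** Each sequence of cells defines a linear Gaussian system. We show that the Gaussian output laws of these systems are determined by the data, although the systems are truncated and projected. Every sequence of either model therefore matches one of the other. Linear theory relates two matched systems by coordinate changes $h_t$, up to a covariance defect $\Delta_t$ like that of Section 2.2. Matching the walls removes the defect one direction at a time, moving outward from the sensor. The walls then force $h_t$ to be constant and the cells to coincide. The proof is in Appendix B.1.

**Discussion on Assumptions.** Regularity consists of finitely many conditions on the true weights and $\Sigma$. It puts no condition on the learner. This matters because a learner chosen to fit the data has no reason to be generic. The window length is optimal up to a constant factor: in a chain of $d$ variables, the top mechanism does not affect $x_1,\dots,x_{d-1}$.

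### 3.2 Identifiability from One Trajectory

**Theorem 2 (Identifiability from the Stationary Law).** *Every regular stable model is identifiable.*

**Intuition and Proof Sketch.** The stationary law involves infinitely many sequences of cells, so Theorem 1 does not apply directly. We reweight both models by the same exponential function of past observations. The weight drives both states far away, where their bounded nonlinearities are constant. It holds them there for a long time and then brings them back in a bounded number of steps. During the excursion both systems are linear and forget their past. In the limit they restart from polyhedral Gaussian laws and still produce the same observation law. The proof is in Appendix B.2.

### 3.3 Identifiability of Variables, Graph and Layers

**Theorem 3 (Graphical Criterion).** *Fix the graph, the set $S$, the architecture, $\Sigma\succ0$ and $R\succeq0$.*

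*(a) If every variable has a directed path to $S$, the model is regular for Lebesgue-almost all weights. In particular, with capped units, almost every stable model is identifiable.*

*(b) If some variable has no such path, no stable model with this graph is identifiable.*

**Corollary 1 (Component-wise and Layer-wise Identifiability).** *For almost all weights in case (a), the following holds for every learner that matches the data as in Theorem 1 or 2. The ranges of the nonzero jumps of the Jacobian of $\hat f$ across hyperplanes form exactly $d$ independent lines. When these are taken as coordinate axes, $h$ is a permutation combined with a scaling and a shift of each coordinate. Hence the variables, their mechanisms, the graph and $S$ are identified.*

*For a hierarchy, suppose that the sensor reads all of layer 1 and that every higher variable has a child in the next layer down. Then the number of layers and their members are identified as well.*

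**Implication.** One scalar sensor and one nonlinear unit per variable suffice at every depth. The effects of interventions on hidden variables are identified from passive data, which is what controllable generation requires. Since $\Sigma$ need not be diagonal, conditional independence within a layer is unnecessary. Relaxing that assumption is the problem posed at the end of [1].

### 3.4 Comparison with Existing Results

| Results | Model class | Requirement on the observations |
|---|---|---|
| TDRL, IDOL, iCReN [2, 3, 4] | smooth transitions | invertible mixing |
| CaRiNG [5] | smooth transitions | state is a function of a window |
| Switching and interventional models [7, 8] | state-space models | injective emission |
| CaDRe, CHiLD [10, 1] | nonparametric | injective operators, distinct emission laws |
| **This paper** | piecewise affine, Gaussian noise | a directed path to the sensor |

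Kivva et al. [6] are our closest predecessors in the use of piecewise affine structure. They treat static, weakly injective decoders and set aside the case of more latent than observed dimensions. Wu [11] separates injectivity from structural identification in static models through symmetry-breaking conditions. Realization theory covers jump-Markov systems [14], whereas the switching here is driven by the hidden state. Our graph condition is that of linear structural observability [15]. There the system is known and the state is recovered. Here the system is unknown too.

## 4 Conclusion

For generic stable neural state-space models, every latent variable that influences the data can be identified, together with its mechanism. This includes hierarchies of any depth observed through one noisy scalar. **Limitation:** The results need piecewise affine mechanisms, additive Gaussian noise and a learner of minimal dimension. They concern exact laws. Theorem 2 uses rare events over windows of unbounded length, and we give no finite-sample rate.

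## References

[1] Z. Li, M. Fu, J. Huang, Y. Shen, R. Cai, Y. Sun, G. Chen, K. Zhang. Towards identifiability of hierarchical temporal causal representation learning. arXiv:2510.18310.

[2] W. Yao, G. Chen, K. Zhang. Temporally disentangled representation learning. NeurIPS, 2022.

[3] Z. Li et al. On the identification of temporally causal representation with instantaneous dependence. arXiv:2405.15325.

[4] T. Yamada, H. Morioka, Y. Kawahara. Causal representation learning with instantaneous and lagged relations via nonstationarity. arXiv:2610.03452.

[5] G. Chen et al. CaRiNG: Learning temporal causal representation under non-invertible generation process. ICML, 2024.

[6] B. Kivva, G. Rajendran, P. Ravikumar, B. Aragam. Identifiability of deep generative models without auxiliary information. arXiv:2206.10044.

[7] C. Balsells-Rodas, Z. Xiang, X. Sumba, Y. Li. End-to-end identifiable recurrent switching dynamical systems. arXiv:2605.06315.

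[8] H. Tolle, C. Balsells-Rodas, Y. Wang, P. Mediano, A. Nejatbakhsh. Identifying neural dynamics using nonlinear interventional state space models. arXiv:2611.08113.

[9] Y. Hu, S. Schennach. Instrumental variable treatment of nonclassical measurement error models. Econometrica, 2008.

[10] M. Fu et al. Learning general causal structures with hidden dynamic process for climate analysis. arXiv:2501.12500.

[11] P. Wu. Beyond ICA: Identifiability by symmetry breaking. arXiv:2607.23182.

[12] F. Takens. Detecting strange attractors in turbulence. Lecture Notes in Mathematics 898, 1981.

[13] A. Lindquist, G. Picci. *Linear Stochastic Systems*. Springer, 2015.

[14] M. Petreczky, R. Vidal. Realization theory of stochastic jump-Markov linear systems. arXiv:1412.5020.

[15] C.-T. Lin. Structural controllability. IEEE Transactions on Automatic Control, 1974.

[16] R. Arora, A. Basu, P. Mianjy, A. Mukherjee. Understanding deep neural networks with rectified linear units. ICLR, 2018.

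[17] S. Meyn, R. Tweedie. *Markov Chains and Stochastic Stability*. Second edition, 2009.

[18] M. Deneufchâtel, G. Duchamp, V. Hoang Ngoc Minh, A. Solomon. Independence of hyperlogarithms over function fields via algebraic combinatorics. Algebraic Informatics, 2011.

## A Useful Definitions and Lemmas

### A.1 Truncated Gaussians

A *polyhedral function* is a finite linear combination of indicators of polyhedra, taken modulo null sets. Its *walls* are the hyperplanes across which it jumps. A polyhedral function without walls is constant.

A **term** consists of a standard Gaussian vector $G$ (possibly of dimension zero), an affine output $x=x_*+MG$, and a polyhedral weight $\psi(G)$. It defines the signed measure $\mathbb E[\psi(G)\mathbf 1\{x\in\cdot\}]$. Its **label** is the law $N(x_*,MM^\top)$. Completing the square gives

$$\mathbb E[\psi(G)e^{\xi^\top x}]=e^{q(\xi)}\Pi(\xi),\qquad \Pi(\xi)=\mathbb E\,\psi(G+M^\top\xi), \tag{A1}$$

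where $q(\xi)=\xi^\top x_*+\frac12|M^\top\xi|^2$. We call $\Pi$ the **transform** of the term. It is strictly positive if $\psi\ge0$ and $\psi\ne0$.

Write an oriented hyperplane as $\{\lambda=0\}$, with $\lambda(G)$ affine and of unit variance. Its **signature** is the affine function

$$\ell(\xi)=\mathbb E\lambda+\xi^\top\operatorname{Cov}(x,\lambda).$$

Its **boundary term** is obtained by conditioning $G$ on $\lambda=0$ and replacing $\psi$ by its jump from $\{\lambda<0\}$ to $\{\lambda>0\}$.

Let $\Pi$ be a finite sum of transforms and let $\ell$ be nonconstant. Define $\partial_\ell\Pi$ as the sum of the transforms of all boundary terms with signature $\ell$. Then $\partial_{-\ell}\Pi=-\partial_\ell\Pi$. The distributional gradient of $\psi$ is the sum, over walls, of the unit normal times the jump times surface measure. Differentiating (A1) therefore gives

$$\nabla\Pi=\sum_{\{\ell,-\ell\}}\phi(\ell)\,(\partial_\ell\Pi)\,\nabla\ell, \tag{A2}$$

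where $\phi$ is the standard normal density.

**Lemma A1 (Independence).** *Let $q_1,\dots,q_N$ be polynomials whose pairwise differences are nonconstant, and let each $\Pi_j$ be a finite sum of transforms. If $\sum_je^{q_j}\Pi_j=0$, then every $\Pi_j=0$.*

*Proof.* Restrict to a generic line through the origin. By continuity it suffices to treat a single variable $u$.

Let $\mathcal R$ be the set of polynomials of degree exactly two that vanish at $0$. For words over $\mathcal R$, define $I_\emptyset=1$ and $I_{rw}(u)=\int_0^ue^rI_w$. By (A2) and induction on the dimension of $G$, each transform is a real linear combination of the $I_w$.

Let $\mathcal E$ be the ring of finite sums $\sum_j p_je^{q_j}$, where the $p_j$ are polynomials and the $q_j$ are distinct polynomials vanishing at $0$. A power of $d/du-q_j'$ kills the $j$-th summand and no other. So any such sum with a nonzero $p_j$ can be mapped to $1$ by a differential operator with coefficients in $\mathcal E$. In particular, the representation is unique. It now suffices to show that the $I_w$ are linearly independent over $\mathcal E$. We use the standard argument for iterated integrals [18].

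Suppose $\sum_wk_wI_w=0$ is a nontrivial relation. Choose one whose longest words are as short as possible and, subject to this, as few as possible. Differentiation gives a relation with coefficients $k_w'+\sum_re^rk_{rw}$. On the longest words this is just $k'_w$. After applying a differential operator, we may therefore assume $k_{w_0}=1$ for one longest word $w_0$. This word is nonempty, say $w_0=r_0w$.

By minimality, the differentiated relation is trivial. Thus all longest words have constant coefficients, and $k_w'+\sum_re^rk_{rw}=0$. The coefficient of $e^{r_0}$ in this identity reads $p'+r_0'p=-1$ for a polynomial $p$. This is impossible, because $r_0'$ has degree one. ∎

**Lemma A2 (Separation).** *(a) If two finite sums of terms define the same measure, then for each label the sums of the transforms with that label agree. (b) The function $\partial_\ell\Pi$ depends only on the function $\Pi$.*

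*Proof.* For (a), apply Lemma A1 to (A1). For (b), apply it to each coordinate of (A2). Here we use that, for nonconstant affine $\ell,\ell'$, the difference $\ell^2-\ell'^2$ is constant only if $\ell'=\pm\ell$. ∎

### A.2 Linear Gaussian Systems

Fix a sequence of patterns of a regular model. Consider the linear system

$$z_{t+1}=f^{s_t}(z_t)+\epsilon_{t+1},\qquad x_t=g^{s_t}(z_t)+\eta_t\qquad(1\le t\le T), \tag{A3}$$

with Gaussian $z_1$. Abbreviate $A_t=A_{s_t}$ and $B_t=B_{s_t}$.

For a reference time $t$, the process $y_r=\Phi_{t,r}z_r$ has independent increments. Its covariance is $\Gamma_r=\Gamma_t+W_r$, and $\operatorname{Cov}(x_r,y_{r'})=O_r\Gamma_{\min(r,r')}$. Changing the reference time acts invertibly on $(a,b)$, so (R2) gives

$$O_r(a+\Gamma_rb)=0\ \text{ for $n$ consecutive times $r$}\quad\Longrightarrow\quad a=b=0. \tag{A4}$$

The next lemma is a time-varying form of a classical fact [13].

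**Lemma A3 (Linear Realizations).** *Suppose a second system of the form (A3), with arbitrary affine maps and $\hat d\le d$, has the same output law, and $T>2n$. Then $\hat d=d$ and $\hat R=R$. There are invertible affine maps $h_t$, with linear parts $H_t$, such that $\tilde z_t=h_t(\hat z_t)$ has the mean of $z_t$. Put $\Delta_t=\operatorname{Cov}(\tilde z_t)-\operatorname{Cov}(z_t)$. For $n<t\le T-n$ and all $r$,*

$$h_{t+1}\circ\hat f^{\hat s_t}=f^{s_t}\circ h_t,\qquad \hat g^{\hat s_t}=g^{s_t}\circ h_t, \tag{A5}$$

$$\operatorname{Cov}(\hat x_r,\tilde z_t)=\operatorname{Cov}(x_r,z_t)+\mathbf 1\{r\ge t\}\,B_r\Phi_{r,t}\Delta_t, \tag{A6}$$

$$B_t\Delta_t=0,\qquad \Delta_{t+1}=A_t\Delta_tA_t^\top+H_{t+1}\hat\Sigma H_{t+1}^\top-\Sigma. \tag{A7}$$

*Proof.* For $n<t\le T-n+1$, factor $\operatorname{Cov}(x_{\ge t},x_{<t})=\mathcal O_tK_t$. Here $\mathcal O_t$ stacks the matrices $B_r\Phi_{r,t}$ for $r\ge t$, and $K_t=\operatorname{Cov}(z_t,x_{<t})$. Both factors have rank $d$ by (A4). The second system factors the same matrix through $\mathbb R^{\hat d}$. Hence $\hat d=d$, and a unique invertible $H_t$ satisfies $\hat{\mathcal O}_t=\mathcal O_tH_t$ and $H_t\hat K_t=K_t$. This gives (A6).

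The first block of $\hat{\mathcal O}_t=\mathcal O_tH_t$ gives $\hat B_t=B_tH_t$. The remaining blocks give $H_{t+1}\hat A_t=A_tH_t$. Choose the translations of the $h_t$ to match the means. The two sides of each identity in (A5) then have the same linear part and agree at $\mathbb E\hat z_t$.

Comparing $\operatorname{Cov}(x_{>t},x_t)$ in the two systems gives $\mathcal O_{t+1}A_t\Delta_tB_t^\top=0$, so $B_t\Delta_t=0$. Comparing $\operatorname{Cov}(x_t)$ now gives $\hat R=R$. The recursion in (A7) follows from (A5). ∎

## B Proofs of Theoretical Results

### B.1 Proof of Theorem 1

Put $T=10n$ and $\tau=5n$. Call a time $t$ *central* if $4n<t\le6n$.

The learner's patterns are the distinct affine pieces of $(\hat f,\hat g)$. Its cells are the sets on which these pieces are used, and they need not be convex. By (R3), distinct true patterns also have distinct pieces.

The law of $f(z_0)$ is a finite sum of terms $(G_j,\text{output},\psi_j)$ with nonnegative, nonzero weights. A **path** $\omega=(j,s_1,\dots,s_T)$ selects one of these terms and a sequence of patterns. It defines a linear system (A3), and a term with output $x_{1:T}$ and weight

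$$\psi_j(G_j)\prod_{t=1}^T\mathbf 1_{C_{s_t}}(z_t).$$

The law of $x_{1:T}$ is the sum of these terms. Each has a positive transform, because $(G_j,z_1,\dots,z_T)$ is nondegenerate. Each wall of the weight involves a single $z_t$, or only $G_j$. We say that it lies *at time* $t$, or at time $0$. The same description applies to the learner.

Let $\Pi_\gamma$ be the sum of the transforms of the true paths with label $\gamma$. Lemma A2 gives

$$\Pi_\gamma=\hat\Pi_\gamma,\qquad \partial_\ell\Pi_\gamma=\partial_\ell\hat\Pi_\gamma. \tag{B1}$$

A **match** is a pair consisting of a true path and a learner path with the same label. By positivity, every path of either model belongs to a match. Lemma A3 attaches $h_t$ and $\Delta_t$ to each match.

**Lemma B1 (Locality).** *The following hold, with functions that depend neither on the match nor on $t$.*

*(a) For $n<t\le7n$, the pair $(s_t,h_t)$ is a function of $\hat s_t,\dots,\hat s_{t+2n-1}$.*

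*(b) For $3n<t\le7n$, the map $h_t$ is a function of $s_{t-2n},\dots,s_{t-1}$.*

*(c) For central $t$, the matrix $\Delta_t$ is a function of $s_{t-3n},\dots,s_{t-1}$.*

*Proof.* (a) Let $\hat p,p$ be the words of length $n$ starting at time $r$. By (A5), $\hat Y^{\hat p}=Y^p\circ h_r$. So $\hat p$ determines the image of $Y^p$, and hence determines $s_r$ by (R3). Apply this for $t\le r<t+n$. Since $Y^p$ is injective by (R2), $h_t$ is then determined too.

(b) Take two matches in which the same true word $p$ of length $2n$ precedes times $t$ and $t'$, respectively. Let $h,h'$ be their maps at those times. In the first learner path, replace the $2n$ letters starting at $t$ by the second path's letters starting at $t'$. Match the new path with a true path.

By (a), the new match has map $h'$ at time $t$ and the old map at time $t-2n$. Its learner letters between these times are unchanged. Composing (A5) gives $h'\circ h^{-1}=f^{p'}\circ(f^p)^{-1}$ for some true word $p'$. Exchanging the two matches gives $h\circ h'^{-1}=f^{p''}\circ(f^p)^{-1}$. Now (R4) yields $h=h'$.

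(c) Take two matches that agree on the $3n$ true letters, and align their time indices. By (b) they have the same $h_r$ for $t-n\le r\le t$. By (A7), the difference $D_r$ of their defects satisfies $D_{r+1}=A_rD_rA_r^\top$ and $B_rD_r=0$ for $t-n\le r<t$. Then (R2) gives $D_{t-n}=0$, so $D_t=0$. ∎

From now on the reference time is $\tau$.

**Lemma B2 (Timing of Walls).** *Fix a match and $w\ne0$. Let $\hat\lambda$ be an affine function of the learner's variables at a single time $t$, with $\operatorname{Cov}(\hat x,\hat\lambda)=\operatorname{Cov}(x,w^\top z_\tau)$. Then $|t-\tau|<n$ and*

$$\Delta_t\Phi_{\tau,t}^\top w+\Phi_{t,\tau}W_tw=0. \tag{B2}$$

*Proof.* Put $\tilde y_r=\Phi_{\tau,r}\tilde z_r$. By hypothesis, $\operatorname{Cov}(\hat x_r,\hat\lambda)=O_r\Gamma_{\min(r,\tau)}w$.

Suppose $t\ge\tau+n$. By the Markov property at $\tau+n$ and (A6), there is $b$ with $\operatorname{Cov}(\hat x_r,\hat\lambda)=O_r\Gamma_rb$ for all $r<\tau+n$. Applying (A4) on $[\tau,\tau+n)$ gives $\Gamma_\tau w=0$, a contradiction.

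Suppose $t\le\tau-n$. Then $\operatorname{Cov}(\hat x_r,\hat\lambda)=O_ra$ for all $r\ge\tau-n$, where $a=\operatorname{Cov}(\tilde y_{\tau-n},\hat\lambda)$. Applying (A4) on $[\tau-n,\tau)$ gives $w=0$, again a contradiction.

So $|t-\tau|<n$, and we can write $\hat\lambda=b^\top\tilde y_t+\text{const}$. By (A6) and (A4), the first $n$ observations give $b=w$. The last $n$ give $(\Gamma_t+\Phi_{\tau,t}\Delta_t\Phi_{\tau,t}^\top)w=\Gamma_\tau w$, which is (B2). ∎

Fix a true path with label $\gamma$. By Lemma B1(b), all learner paths with this label have the same $h_\tau$ and $h_{\tau+1}$. By (A5) they have the same $\hat s_\tau$. Hence they share the set $\tilde C=h_\tau(\hat C_{\hat s_\tau})$.

**Lemma B3 (Walls Do Not Cancel).** *Suppose that $\Delta_t=0$ at central times in every match. Let $\lambda$ be a nonconstant affine function on $\mathbb R^d$, and let $\ell$ be the signature of $\{\lambda(z_\tau)=0\}$ under the fixed true path. Then $\partial_\ell\hat\Pi_\gamma\ne0$ if and only if $\{\lambda=0\}$ is a wall of $\tilde C$. If $\tilde C\subset\{\lambda\ge0\}$, then $\partial_\ell\hat\Pi_\gamma\ge0$.*

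*Proof.* By (A6), every learner path with label $\gamma$ gives $(\hat x,\tilde z_\tau)$ the law of $(x,z_\tau)$. The map $w\mapsto\operatorname{Cov}(x,w^\top z_\tau)$ is injective by (A4). Let $\mathcal W$ be its range.

Consider a wall $\{\hat\lambda=0\}$ at a time $t\ne\tau$. Since $W_t$ is definite, Lemma B2 shows that $\operatorname{Cov}(\hat x,\hat\lambda)$ is either outside $\mathcal W$ or zero. In the second case $\hat\lambda$ is uncorrelated with $\tilde z_\tau$. For $t<\tau$ this follows from the injectivity of $\mathcal O_\tau$. For $t>\tau$ it follows from the Markov property and the injectivity of $K_\tau^\top$.

Let $E\subset\mathbb R^d$ be an affine subspace and $\chi$ a polyhedral function on $E$. In each learner path with label $\gamma$, condition on $\tilde z_\tau\in E$ and replace the factor $\mathbf 1_{\tilde C}$ by $\chi$. Let $\Pi[E,\chi]$ be the sum of the resulting transforms. Thus $\hat\Pi_\gamma=\Pi[\mathbb R^d,\mathbf 1_{\tilde C}]$.

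Signatures in these terms are computed by replacing an affine function with its residual after regression on the equations of $E$. This changes its covariance with $\hat x$ by an element of $\mathcal W$. So the signature of a wall at a time $t\ne\tau$ still has gradient outside $\mathcal W$, or zero.

Now take an oriented hyperplane $E'$ of $E$. Its normalized residual is a nonconstant affine function of $\tilde z_\tau$, the same for all the paths. Its signature $\ell'$ has gradient in $\mathcal W\setminus\{0\}$. By injectivity, $\ell'$ determines the residual, and hence $E'$ with its orientation. No other wall has this signature, so

$$\partial_{\ell'}\Pi[E,\chi]=\Pi[E',\ \text{jump of $\chi$ across $E'$}]. \tag{B3}$$

We claim that $\Pi[E,\chi]=0$ only if $\chi=0$, by induction on $\dim E$. If $\Pi[E,\chi]=0$, then Lemma A2(b), (B3) and the induction hypothesis show that $\chi$ has no walls. So $\chi$ is constant, and positivity forces $\chi=0$. Both assertions now follow from (B3) with $E=\mathbb R^d$. ∎

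The true model is itself a possible learner. Comparing with the matches $(\omega,\omega)$ in Lemma B1 shows that this learner always has $\hat s_\tau=s_\tau$, $h_\tau=\mathrm{id}$ and $\Delta_t=0$ at central times. So Lemma B3 holds unconditionally for $\Pi_\gamma$ and $C_{s_\tau}$. We now return to the given learner.

**Step 1: the defect vanishes.** We show by induction on $i$ that $\Delta_t\nu_i=0$ at central times in every match.

Prescribe any $3n$ true letters before $\tau$. Choose $s_\tau$ so that $C_{s_\tau}$ has a wall with normal $\nu_i$, and complete the path arbitrarily. Let $\ell$ be the signature of this wall. By Lemma B3, $\partial_\ell\Pi_\gamma\ne0$. By (B1), some matching learner path has a wall with signature $\ell$, say at time $t$. After rescaling, Lemma B2 gives (B2) with $w=\nu_i$.

Each of $B_t,\nu_1^\top,\dots,\nu_{i-1}^\top$ annihilates $\Delta_t$, by (A7) and the induction hypothesis. By (B2), each annihilates $\Phi_{t,\tau}W_t\nu_i$. So (R6) forces $t=\tau$, and (B2) becomes $\Delta_\tau\nu_i=0$. The $3n$ letters were arbitrary, so Lemma B1(c) completes the induction.

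Hence $\Delta_t=0$ at central times. By (A7), $H_t\hat\Sigma H_t^\top=\Sigma$ for $t=\tau,\tau+1$.

**Step 2: the coordinate change is constant.** Lemma B3 now applies to both models. Together with (B1) and (A5), it gives at $t=\tau$

$$\mathrm{walls}(C_{s_t})=\mathrm{walls}\big(h_t(\hat C_{\hat s_t})\big),\qquad |\det A_{s_t}|=|\det\hat A_{\hat s_t}|,\qquad B_{s_t}=\hat B_{\hat s_t}H_t^{-1}.$$

Every learner word can be placed at time $\tau$. So by Lemma B1(a), these identities hold for all $n<t\le7n$. By (R1), the pair $(h_t,\hat s_t)$ determines $s_t$, and then $h_{t+1}$ by (A5).

Starting from time $\tau-2n$ and using Lemma B1(a), we see that $h_\tau$ is a function of the learner letters before $\tau$. It is also a function of the letters from $\tau$ onward. These two groups of letters vary independently, so $h_\tau$ is a fixed map $h$.

Change the learner's coordinates by $h$. The two models now have the same $\Sigma$, the same $R$ and the same affine pieces. We index the pieces of both by the true patterns. By Lemma B3 and (B1):

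- (i) $\hat C_s$ and $C_s$ have the same walls.
- (ii) $\hat C_s$ does not lie entirely on the opposite side of one of these walls from $C_s$.

**Step 3: the cells coincide.** Number all units so that each reads only earlier ones. Let $s(z)$ and $\hat s(z)$ be the patterns used at $z$. We show by induction on $k$ that $\hat s_k=s_k$ almost everywhere.

Let $D$ be an open convex region on which the first $k-1$ entries take given values. By induction it is the same region for both models. On $D$, unit $k$ has a fixed affine pre-activation $\lambda$. The breakpoints of $\sigma$ cut $D$ into slabs, one for each value that $s_k$ takes there.

Suppose that two learner cells meet along a hyperplane. By (i) it is a wall of the corresponding true cells, and by continuity their pieces agree on it. By (R5), $\hat s_k$ can change within $D$ only across a set $\{\lambda=\theta\}$, and only between the two pieces adjacent to $\theta$. Thus $\hat s_k$ is constant on each slab.

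Both models use the same patterns, so $\hat s_k$ and $s_k$ take the same set of values on $D$. Hence $\hat s_k$ takes different values on different slabs. At each breakpoint, the two adjacent slabs then carry either their true values or these values swapped. A swap contradicts (ii), applied to a true cell in $D$ with a wall at that breakpoint. So $\hat s_k=s_k$ on $D$.

It follows that $\hat f=f$ and $\hat g=g$. ∎

### B.2 Proof of Theorem 2

Let the learner be stable, with $\hat d\le d$ and the true stationary observation law. We construct polyhedral Gaussian initial laws under which the two models still have the same law of $x_{1:T}$. Theorem 1 then finishes the proof.

We need a fact about a bounded continuous piecewise affine function $\varphi$. Fix finitely many hyperplanes on whose chambers it is affine, and fix a vector $\zeta$. For some $\kappa>0$, all large $\rho$ and all $|y|\le\kappa\rho$, the ray $\{\rho'\zeta+y:\rho'\ge\rho\}$ crosses none of these hyperplanes. Being bounded, $\varphi$ is constant on this ray. So

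$$\varphi(\rho\zeta+y)=\varphi^\infty(y)\qquad(|y|\le\kappa\rho), \tag{B4}$$

where $\varphi^\infty$ is bounded, continuous and piecewise affine. If $\zeta$ is parallel to none of the hyperplanes, then $\varphi^\infty$ is constant.

In particular, some true pattern has $(A_s,B_s)=(A,B)$. Let $P=APA^\top+\Sigma$. For the constant sequence of this pattern, with reference time $0$,

$$O_r(a+W_rb)=BA^r(a-Pb)+BP(A^\top)^{-r}b. \tag{B5}$$

**Step 1: the linear parts agree.** Extend the stationary processes to all integer times. Put $z_t^\circ=\sum_{j\ge0}A^j\epsilon_{t-j}$ and $x_t^\circ=Bz_t^\circ+\eta_t$. Both $z_t-z_t^\circ$ and $x_t-x_t^\circ$ are uniformly bounded. So for every finitely supported $\xi$,

$$\rho^{-2}\log\mathbb E\,e^{\rho\xi^\top x}\longrightarrow\tfrac12\operatorname{Var}(\xi^\top x^\circ)\qquad(\rho\to\infty).$$

Hence $x^\circ$ and $\hat x^\circ$ have the same law. The proof of Lemma A3 applies to these linear systems. Its matrices $H_t$ do not depend on $t$, since the first $n$ blocks of $\mathcal O_t$ and $\hat{\mathcal O}_t$ do not. After a linear change of the learner's coordinates,

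$$\hat d=d,\qquad\hat A=A,\qquad\hat B=B,\qquad\hat PB^\top=PB^\top .$$

**Step 2: choosing an excursion.** Define

$$J(\xi)=\Big(\sum_rA^{-r}PB^\top\xi_r,\ \sum_r(A^\top)^rB^\top\xi_r\Big).$$

This map is the same for both models. By (R2), (B5) and duality, its restriction to any $n$ consecutive entries is onto $\mathbb R^{2d}$.

For $k\ge3n$, let $V_k$ be the space of $\xi$ supported on $[-k,0]$ with $J(\xi)=0$. For $\xi\in V_k$, put

$$\mu_t=\sum_{r\ge t}(A^\top)^{r-t}B^\top\xi_r,\qquad \zeta_t=\operatorname{Cov}(z_t^\circ,\xi^\top x^\circ).$$

Then $\zeta_{t+1}=A\zeta_t+\Sigma\mu_{t+1}$. Writing $(a,b)=J(\xi_{\le t})=-J(\xi_{>t})$, we also have

$$\mu_{t+1}=-(A^\top)^{-t-1}b,\qquad \zeta_t=A^ta-P(A^\top)^{-t}b.$$

The learner has the same $\mu_t$, and its $\hat\zeta_t$ is given by the last formula with $\hat P$ in place of $P$. In both models, these formulas show the following.

- We have $\zeta_{-k}=\zeta_0=0$, and $\mu_t=0$ unless $-k<t\le0$.
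- At the *middle* times $-k+n\le t\le-n$, the map $\xi\mapsto\zeta_t$ is onto $\mathbb R^d$.
- For $t<-k+n$, the triple $(\zeta_t,\mu_{t+1},\xi_t)$ depends only on $t+k$ and the first $n$ entries of $\xi$.
- For $t\ge-n$, the pair $(\zeta_t,\mu_{t+1})$ depends only on $t$ and the last $n$ entries.

For almost every $\xi\in V_k$, no middle $\zeta_t$ or $\hat\zeta_t$ is parallel to a wall of its model. The projection of $V_k$ onto the first and last $n$ entries is surjective. By Fubini's theorem, we can choose such a $\xi$ for every $k$, with these $2n$ entries independent of $k$.

**Step 3: reweighting.** Reweight both stationary processes by $e^{\rho\xi^\top x}$ and normalize. They still have the same law of $x_{1:T}$. The weight involves only times $t\le0$, so each model runs with its original mechanisms from a new law of $z_0$. We compute this law for the true model. The computation for the learner is identical.

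Since $B^\top\xi_t=\mu_t-A^\top\mu_{t+1}$, summation by parts gives

$$\xi^\top x=\sum_t\mu_t^\top\epsilon_t+\xi^\top\eta+\sum_{t=-k}^0U_t(z_t),\qquad U_t=\mu_{t+1}^\top f^\flat+\xi_t^\top g^\flat .$$

Put $y_t=z_t-\rho\zeta_t$, so that $y_0=z_0$. The reweighted density of $(y_{-k},\dots,y_0)$ is proportional to

$$\pi(y_{-k})\prod_{t=-k}^{-1}\phi_\Sigma\big(y_{t+1}-Ay_t-f^\flat(\rho\zeta_t+y_t)\big)\prod_{t=-k}^0e^{\rho U_t(\rho\zeta_t+y_t)}.$$

Here $\phi_\Sigma$ is the $N(0,\Sigma)$ density. The stationary density $\pi$ is positive and continuous, and it has Gaussian decay.

Replace $f^\flat(\rho\zeta_t+\cdot)$ and $U_t(\rho\zeta_t+\cdot)$ by their limits $f_t^\infty$ and $U_t^\infty$ from (B4). For fixed $k$, both versions of the expression are at most $Ce^{C\rho-|y|^2/C}$ and have integral at least $e^{-C\rho}$. They agree on $|y|\le\kappa\rho$. So the replacement changes the normalized law by $o(1)$ in total variation. At middle times, $f^\infty_t$ and $U^\infty_t$ are constants.

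**Step 4: the limit $\rho\to\infty$.** Triangulate $\mathbb R^d$ into finitely many generalized simplices on which $U^\infty_t$ is affine. Each is the sum of a simplex and a simplicial cone. By boundedness, on each piece

$$U_t^\infty-\max U_t^\infty=-\sum_ic_i\theta_i,$$

where the $\theta_i$ are the barycentric coordinates of the simplex and $c_i\ge0$.

If every $c_i$ is positive, the piece contributes an exponentially small amount. Otherwise, rescale by $1/\rho$ the $j$ coordinates with $c_i>0$. By dominated convergence, the contribution is asymptotic to $\rho^{-j}$ times a positive multiple of Lebesgue measure on a face. Only the pieces with the least $j$ survive normalization.

Making these substitutions at all times, we find that the reweighted law converges weakly to the normalization of

$$\pi(y_{-k})\prod_{t=-k}^{-1}\phi_\Sigma\big(y_{t+1}-Ay_t-f^\infty_t(y_t)\big)\prod_{t=-k}^0\Lambda_t(dy_t). \tag{B6}$$

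Each $\Lambda_t$ is a nonzero finite positive combination of Lebesgue measures on polyhedra. At middle times it is Lebesgue measure on $\mathbb R^d$.

**Step 5: the limit $k\to\infty$.** Integrating out the times $t<-k+n$ in (B6) leaves a finite nonzero measure for $y_{-k+n}$ that does not depend on $k$. The middle factors propagate it through $k-2n$ linear Gaussian steps, with matrix $A$ and uniformly bounded constant inputs. Along a subsequence, its normalization therefore converges at time $-n$ to a Gaussian law with covariance $P$. Choose one subsequence for both models.

The remaining factors do not depend on $k$. Integrated against a bounded continuous function of $y_0$, they give a bounded continuous function of $y_{-n}$. This holds because $a\mapsto\phi_\Sigma(\cdot-a)$ is bounded and continuous in $L^1(\Lambda_t)$. So we may pass to the limit.

The limit law of $(y_{-n},\dots,y_0)$ is a finite positive sum of Gaussian densities restricted to polyhedra in affine subspaces. Its marginal $y_0=z_0$ is polyhedral Gaussian. The law of $x_{1:T}$ depends weakly continuously on the law of $z_0$, so equality of the two observation laws survives both limits. Theorem 1 applies. ∎

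### B.3 Proof of Theorem 3

For (b), the variables with a path to $S$ form an autonomous stable model. It has smaller dimension and the same observation law.

For (a), regard $f^s,g^s,\lambda_k^s$ as polynomials in the weights, for every formal pattern $s$, whether or not its cell is empty. Each condition has finitely many instances. Except where stated, an instance can fail only if certain rational functions of the weights all vanish. It then suffices to give one *witness*, meaning a choice of weights at which one of them is nonzero. Different instances may use different witnesses.

Write $A$ for the skip matrix and $c$ for the first row of the sensor's skip matrix. All witnesses have $v_{kj}=0$ and use only the first sensor coordinate. Give each $i\notin S$ one edge to a child that is closer to $S$. These edges form a forest. The *path of $i$* is its route to $S$ in this forest.

**(R2).** Set all $a_k=0$. Give $A$ distinct diagonal entries $\alpha_i\in(0,1)$, and allow off-diagonal entries only on the forest. Then $A$ is triangular in a suitable order. Let $p_i$ and $q_i$ be eigenvectors of $A$ and $A^\top$ for $\alpha_i$, each with $i$-th entry $1$. They are polynomials in the edge weights.

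The first row of (B5) is a combination of the $2d$ distinct exponentials $\alpha_i^{\pm r}$. By the Vandermonde determinant, it suffices that for every $i$

$$cp_i\ne0\qquad\text{and}\qquad cPq_i=c(I-\alpha_iA)^{-1}\Sigma q_i\ne0.$$

These are polynomials in $c$ and the edge weights, so we may treat each $i$ separately. Keep only the edges on the path of $i$, and let $c$ select its endpoint. Then $cp_i$ is a nonzero multiple of the product of the path weights. Also $q_i=e_i$, and the coefficient of that same product in $cPq_i$ is a nonzero multiple of $\Sigma_{ii}$. So both polynomials are nonzero.

For (R3) to (R5), *isolating unit $k$* means setting $w_k=0$, $b_k=\frac13$, $a_k=1$ and all other $a_j=0$. The unit then adds a constant in $\{0,\frac13,1\}$ that identifies its piece.

**(R3).** Let $p_1$ and $p_1'$ differ at unit $k$. Keep the first sensor coordinate at the first $d+1$ times, indexed $0,\dots,d$. If the images agree, the square matrix formed by the linear part of $Y^p$ and the column $Y^p(0)-Y^{p'}(0)$ is singular.

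Isolate unit $k$, and let $\delta_r$ be the difference of its two outputs at time $r$. Then $\delta_0\ne0$. By the Cayley–Hamilton theorem, the determinant equals

$$\det\big[c;\,cA;\,\dots;\,cA^{d-1}\big]\cdot\sum_r\beta_r\delta_r.$$

Here $\sum_r\beta_ru^r$ is $c\,\mathrm{adj}(uI-A)\,e_i$ if the unit belongs to $f_i$, and is $\det(uI-A)$ if it belongs to $g$.

The first factor is a nonzero polynomial, because the argument for (R2) gave $cp_i\ne0$ for all $i$. For the second, keep only the path of $i$, with unit weights and with $c$ selecting its endpoint. For a sensor unit, take the empty path. Then $\sum_r\beta_ru^r=\prod_j(u-\alpha_j)$, where $j$ ranges over the variables off the path. The coefficient $\beta_0$ has strictly the highest degree in the $\alpha_j$. So the second factor is nonzero too.

**(R4).** If $f^{p'}\ne f^p$, the words differ at a unit $k$ of some $f_i$. Isolate it and take $A=\alpha I$. Let $o_r,o'_r,o''_r$ be its outputs along the three words. The identity in (R4) requires

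$$\sum_r\alpha^{2n-r}(o_r'+o_r''-2o_r)=0.$$

The set $\{0,\frac13,1\}$ contains no nontrivial three-term arithmetic progression. So the left side is a nonzero polynomial in $\alpha$.

**(R5).** Agreement on the hyperplane makes each coordinate of $(f^s,g^s)-(f^{s'},g^{s'})$ proportional to $\lambda^s_k-\theta$. Take $w_k\ne0$. If the patterns differ at a unit $j\ne k$, isolate unit $j$. The difference is then a nonzero constant. If they differ only at $k$, take $a_k=1$. The difference vanishes on the hyperplane only if the two pieces of $\sigma$ agree at $\theta$, which means that they are adjacent there.

**(R6).** Order the variables by distance to $S$. Let $\nu_i$ be the input weight vector of the first unit of $f_i$, which is normal to a wall. The choice $\nu_i=e_i$ shows that these vectors are generically a basis.

Take all $a_k=0$ and $A=I$. Then $\Phi_{r,t}W_r\nu_i=(r-t)\Sigma\nu_i$. If $i\in S$, take $c^\top=\nu_i=e_i$. Otherwise let $j<i$ be the child of $i$ in the forest, and take $\nu_j=\nu_i=e_i$. In both cases we obtain $(r-t)\Sigma_{ii}\ne0$.

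**(R1).** The witness $A=I$, $a_k=0$, $w_k\neq0$ gives invertibility and nonconstant pre-activations. We prove two further generic properties.

First, patterns with the same $|\det A_s|$ and $B_s$ give every unit the same slope. For a unit $k$ of $f_i$, take $A=I$, $w_k=e_i$, $a_k=1$ and all other $a_j=0$. The determinant is then $1$ or $2$, according to the slope. For a sensor unit, compare $B_s$ in the same way.

Second, $\lambda_k^s-\theta$ and $\lambda_{k'}^{s'}-\theta'$ are proportional only if $(k,\theta)=(k',\theta')$ and $\lambda^s_k=\lambda^{s'}_{k'}$. If $(k,\theta)\ne(k',\theta')$, generic weights with $v=0$ are a witness. Otherwise the difference of the two functions does not involve $b_k$. Unless it vanishes, at most one value of $b_k$ makes them proportional.

Now suppose two distinct cells have the same walls. Being convex polyhedra, they lie on opposite sides of one of these walls. By the second property, some unit uses adjacent pieces of $\sigma$ on the two cells, so its slopes differ. By the first property, the cells differ in $|\det A_s|$ or in $B_s$.

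All six conditions therefore hold almost everywhere. Theorem 2 gives the last assertion of (a). ∎

### B.4 Proof of Corollary 1

By (R5), adjacent true cells differ in exactly one unit, and hence in exactly one network. So the range of each nonzero jump of the Jacobian of $f$ is a coordinate axis $\mathbb Re_i$. Every $i$ occurs, because the first unit of $f_i$ creates a wall and distinct patterns have distinct pieces.

Since $\hat f=h^{-1}\circ f\circ h$, the corresponding lines for the learner are $\mathbb RH^{-1}e_i$. In a basis along these lines, $H$ is a scaled permutation matrix. For almost all weights, each network depends on all of its inputs. So the graph and $S$ can be read from $\hat f$ and $\hat g$ in this basis.

In a hierarchy, every edge descends at most one layer. Under the stated assumptions, the layer of a variable is one plus its distance to $S$. The graph therefore determines the layers, and with them the time shifts of Section 2.1. ∎
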